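# Hold-Up and Class Formation in Nearly Frictionless Marriage Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** I analyze a marriage market with random search, non-transferable utility and continuous pre-marital investments. Ability is bounded, and those who marry are replaced by agents of the same ability. Suppose that match payoffs are log-submodular or satisfy a weak-interaction condition. Then, as search frictions vanish, no sequence of equilibria approaches a competitive outcome. The market instead splits, from the top down, into endogamous classes that do not shrink. In the limit, each class has one skill level per gender, no higher than what its ablest member would choose when ignoring the benefit to a spouse. Under weak interaction, ex-ante identical genders invest identically in the limit, and almost everyone is worse off than under competition. If spouses' skills are strong substitutes and the gain from marriage is large, gender gaps can survive the disappearance of frictions.

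## 1. Introduction

People acquire skills before they know whom they will marry, and their spouses collect part of the return. This is a hold-up problem. Peters and Siow (2002) showed that a competitive marriage market solves it: more skill attracts a better partner, and this reward internalizes the externality. Does a market in which people search for partners do the same when search becomes easy?

The question also bears on gender gaps. Kuvalekar (2026) shows, with two skill levels, that ex-ante identical genders can invest differently in a search market. His focus is on markets where frictions make people willing to accept anyone. One might expect both hold-up and gender gaps to disappear once skills can be chosen finely and meetings are frequent.

I show that this expectation is wrong. I keep Kuvalekar's search technology and replacement rule, and let agents with a bounded continuum of abilities choose from a continuum of skills. The main results require one of two conditions on payoffs. The first is log-submodularity, which includes all submodular, additive and multiplicative payoffs. The second, weak interaction, bounds the effect of a partner's skill on one's own incentive to invest, and allows complementarity.

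An example conveys the result. Ability $\theta$ is uniform on $(0,1]$, skill $s$ costs $s^2/(2\theta)$, and spouses with skills $s$ and $t$ each receive $2+s+t$. In the competitive outcome, ability $\theta$ chooses skill $2\theta$. In the search market, every sequence of equilibria converges to a different outcome as frictions vanish. The ablest two-thirds of the population all choose skill $1$ and marry one another. The next two-ninths all choose skill $1/3$, and so on.

Two forces are at work. First, waiting is costly, so everybody accepts a skill slightly below the best one available. The ablest agents therefore face no competition at the margin and invest only for their private return. Those beneath them invest just enough to be accepted, until this becomes too expensive and a new class begins. Second, the ablest member of the new class is again at a smooth private optimum. Climbing a small distance would cost him a second-order amount and bring a first-order improvement in his partner. Classes must therefore be far apart, however small the frictions.

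Proposition 1 establishes existence. Propositions 2 and 3 are the main results: under either payoff condition, every equilibrium with small frictions has this class structure, and every limit solves an explicit recursion and is inefficient. Propositions 4–6 concern gender gaps. With identical genders, gaps vanish under weak interaction, but can persist under strong substitutability when the gain from marriage is large. In a linear economy, any difference between the genders' top abilities is amplified without bound down the classes.

After a review of the literature, Section 3 presents the model and Section 4 the main results. Sections 5 and 6 turn to gender gaps and the skill premium. Proofs are in the Appendix.

## 2. Related Literature

Competition for partners supports efficient investment in Cole, Mailath and Postlewaite (2001), Peters and Siow (2002) and Nöldeke and Samuelson (2015). With transfers, non-cooperative foundations are studied by Felli and Roberts (2016), Elliott and Talamàs, and Atakan, Richter and Tsur (2026). Without transfers, Peters (2007) finds excessive investment in large finite markets, and Bhaskar and Hopkins (2016) study noisy returns. Both impose frictionless assortative matching. Here matching results from search, and the inefficiency originates at the top of the market.

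Marriage classes with exogenous attributes are due to McNamara and Collins (1990), Burdett and Coles (1997) and Eeckhout (1999). Smith (2006) ties them to multiplicatively separable payoffs. Those classes shrink as frictions vanish, in line with the convergence to stable matchings in Adachi (2003); see Lauermann and Nöldeke (2014) for qualifications. The classes below need no separability and do not shrink.

The closest predecessor is Burdett and Coles (2001). They introduce self-improvement into two-sided search with non-transferable utility and show that it can support Pareto-ranked equilibria. The idea that agents invest in order to remain acceptable is theirs. The absence of competition at the top is a version of Diamond's (1971) argument, and the indifference conditions between classes resemble those of Crawford and Sobel (1982). My contribution is to characterize all equilibria as frictions vanish, for a broad family of payoffs. I know of no earlier result of this kind.

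Gender gaps arise from symmetric primitives in Francois (1998), Hadfield (1999) and Kuvalekar (2026). The slope condition in Proposition 5 is the counterpart of Kuvalekar's fragility condition, which builds on Onuchic and Ray (2023).

## 3. Model

Each gender $g\in\{m,w\}$ has a unit mass of singles. Abilities are distributed according to $H^g$ on $(0,\bar\theta^g]$, where $\bar\theta^g\le 1$, with a density bounded away from zero. The economy is *symmetric* if $H^m=H^w$ and $\bar\theta^m=\bar\theta^w=1$.

On entry, an agent of ability $\theta$ chooses a skill $s\in[0,S]$ at cost $\kappa(s)/\theta$. Marrying a partner of skill $t$ yields $\phi(s,t)$. Staying single yields zero. Subscripts on $\phi$ denote derivatives, $z^+=\max\{z,0\}$, and $\|\cdot\|$ is the supremum norm.

**Assumption 1.** The functions $\phi$ and $\kappa$ are twice continuously differentiable, with $\phi,\phi_1,\phi_2>0$, $\kappa(0)=\kappa'(0)=0$ and $\kappa'(S)>\max_t\phi_1(S,t)$. Moreover,
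$$d:=\min_{s,t}\{\kappa''(s)-\phi_{11}^+(s,t)\}>0.$$

Assumption 1 is maintained throughout. The two payoff conditions are *log-submodularity* and *weak interaction*:
$$\phi\,\phi_{12}\le\phi_1\phi_2,\tag{LS}$$
$$\rho:=\frac{\|\phi_{12}\|+\|\phi_{12}^+\|+\|\phi_1\|\,\|\phi_2/\phi\|}{d}<1.\tag{WI}$$

**Timing.** Singles meet random singles of the other gender at rate $\lambda$ and discount at rate $r$. They observe each other's skills and marry if both agree. Each departing agent is replaced by an entrant of the same gender and ability. Frictions are measured by $\delta:=r/\lambda$, and limits are taken with $r$ fixed.

### 3.1 Discussion of the model

Skills are observed and investment is deterministic, so neither signaling nor risk plays a role. Because abilities extend down to zero, every class has agents beneath it. The upper bound on ability matters, since the argument starts from the ablest agents. The replacement rule fixes the distribution of abilities among singles. I do not treat exogenous inflows.

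### 3.2 Equilibrium

Let $\sigma^g(\theta)$ be the skill chosen by ability $\theta$, and $F^g$ the resulting distribution of skills. Let $V(s)$ and $W(t)$ be the values of single men and women. A woman of skill $t$ *accepts* $s$ if $\phi(t,s)\ge W(t)$, and similarly for men. Thus, for every $s\in[0,S]$,
$$\delta V(s)=\int \mathbf 1\{\phi(t,s)\ge W(t)\}\,\big(\phi(s,t)-V(s)\big)^+\,dF^w(t).\tag{1}$$

An *equilibrium* is a measurable profile $(\sigma^m,\sigma^w,V,W)$ such that (1) holds, $\sigma^m(\theta)$ maximizes $V(s)-\kappa(s)/\theta$ for every $\theta$, and the same conditions hold for women.

**Proposition 1 (Existence).** *An equilibrium exists for every $\delta>0$.*

## 4. Analysis

### Equilibrium structure

**Proposition 2 (Classes do not shrink).** *Assume (LS) or (WI), and let $0<\varepsilon\le\min_g\bar\theta^g$. There are $c,C,\delta_0>0$ such that every equilibrium with $\delta<\delta_0$ has cutoffs*
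$$\bar\theta^g=\theta^g_1>\dots>\theta^g_{J+1}>0,\qquad \min_g\theta^g_{J+1}<\varepsilon,$$
*and skill levels $(x_j,y_j)_{j\le J}$ with the following properties. Class $j$ consists of the agents of each gender $g$ with abilities in $(\theta^g_{j+1},\theta^g_j)$.*

1. *Endogamy. Members of class $j$ marry within it with probability one.*
2. *Size. Class $j$ contains a mass of at least $c$ of each gender. In particular, $J\le 1/c$.*
3. *Bunching. The integral of $|\sigma^m-x_j|$ over the men of class $j$ is at most $C\delta$.*
4. *Separation. Men of class $j$ have skill at least $x_j-C\delta$. Men of ability below $\theta^m_{j+1}$ have skill at most $x_j-c$.*

*Parts 3 and 4 also hold for women, with $y_j$ in place of $x_j$.*

I call $\theta_j^m$ and $\theta_j^w$ the *heads* of class $j$.

### The frictionless limit

Consider an agent who takes a spouse's skill $t$ as given. His optimal skill and payoff are
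$$b(t,\theta):=\arg\max_s\{\phi(s,t)-\kappa(s)/\theta\},\qquad \pi(t,\theta):=\max_s\{\phi(s,t)-\kappa(s)/\theta\}.$$
The hold-up investment $b$ is interior, continuously differentiable and strictly increasing in $\theta$.

**Definition 1.** A *ladder* is a sequence $(\theta^m_j,\theta^w_j,x_j,y_j)_{j\ge1}$, positive and strictly decreasing in each coordinate, with $\theta_1^g=\bar\theta^g$ and $\min_g\theta^g_j\to0$, that satisfies two conditions.

(L1) Each class is either a *Nash class*, with
$$x_j=b(y_j,\theta_j^m),\qquad y_j=b(x_j,\theta_j^w),$$
or a *waiting class*, with $x_j<b(y_j,\theta_j^m)$ and $y_j<b(x_j,\theta_j^w)$.

(L2) Each head is indifferent to joining the class above:
$$\pi(y_{j+1},\theta^m_{j+1})=\pi(y_j,\theta^m_j)-\kappa(x_j)\Big(\frac1{\theta^m_{j+1}}-\frac1{\theta^m_j}\Big),$$
and likewise for women.

**Proposition 3 (Limit outcomes).** *Assume (LS) or (WI). Every sequence of equilibria with $\delta\to0$ has a subsequence whose classes converge to a ladder. A man of ability $z\in(\theta^m_{j+1},\theta^m_j)$ has limit skill $x_j$ and limit payoff*
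$$\pi(y_j,\theta^m_j)-\kappa(x_j)\big(1/z-1/\theta^m_j\big),$$
*and likewise for women. Moreover:*

1. *Each such agent's expected time to marriage tends to zero in a Nash class and stays bounded away from zero in a waiting class.*
2. *Under (WI), every class is a Nash class.*
3. *Every class contains positive masses of men and women such that any pair of them could both exceed their limit payoffs by agreeing on other skills and marrying each other.*

Competitive equilibria leave no such bilateral gains unexploited, so by part 3 no limit is competitive. In a Nash class, everybody copies the investments that the two heads would make if they were already engaged and chose non-cooperatively.

A waiting class resembles Kuvalekar's semi-assortative equilibrium. Its typical members reject one another and wait for a vanishing minority with higher skills.

**Remark 1.** When only one ladder is consistent with Proposition 3, all equilibria converge to it. When there are several, I do not show that each is attained. Nor do I determine whether waiting classes occur when (WI) fails. Finally, a ladder exhausts at least one gender, but an asymmetric ladder may leave the least able members of the other gender undescribed.

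## 5. Gender Gaps

In a symmetric economy, the competitive benchmark offers every agent a partner whose skill equals his or her own. Ability $\theta$ then earns $\max_s\{\phi(s,s)-\kappa(s)/\theta\}$.

**Proposition 4 (Gaps vanish under weak interaction).** *In a symmetric economy satisfying (WI), every limit ladder has $x_j=y_j$ and $\theta^m_j=\theta^w_j$ for all $j$. Almost every agent is strictly worse off in the limit than in the competitive benchmark.*

Strong substitutability changes the first conclusion. What matters is the two-person investment game of the ablest couple.

**Proposition 5 (Gaps can survive).** *Consider a symmetric economy with $\phi=B+\phi^0$, where $B>0$ is a constant, $\phi^0\ge0$ and $\phi^0_{12}\le0$. Suppose that $b(\cdot,1)$, which does not depend on $B$, has slope below $-1$ at its fixed point. There are skills $\hat t<\hat s$ and a number $p_0<1$ with the following property. For every sufficiently large $B$ and all sufficiently small $\delta$, some equilibrium has all men of ability at least $p_0$ choosing skills above $\hat s$, and no woman of ability below $1$ choosing a skill above $\hat t$.*

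Even without substitutability, equality is sensitive to small differences at the top.

**Proposition 6 (The linear economy).** *Let $\phi=B+\alpha s+\beta t$ and $\kappa=s^2/2$, with $\alpha,\beta>0$, $B>\alpha\beta$ and $S>\alpha$. As $\delta\to0$, all equilibria converge, class by class, to the same ladder.*

1. *If $\bar\theta^m=\bar\theta^w=1$, then*
$$\theta^m_j=\theta^w_j=\Big(\frac{\alpha}{\alpha+2\beta}\Big)^{j-1},\qquad x_j=y_j=\alpha\theta_j^m.$$
2. *If $\bar\theta^m>\bar\theta^w$, the ratio $x_j/y_j$ of husbands' to wives' skills increases strictly with $j$ and tends to infinity.*

## 6. A Household Microfoundation

Suppose a couple divides one unit of market work, with a share $q$ going to the spouse of skill $s$. They pool their earnings and value sharing tasks. With skill premium $\tau\in(0,2)$, each receives
$$\phi(s,t)=B+\max_{q\in[0,1]}\big\{\tau(qs+(1-q)t)-q\log q-(1-q)\log(1-q)\big\}=B+\log(e^{\tau s}+e^{\tau t}).$$
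Let $\kappa=s^2/2$ and $S=2$. At the optimal share, $\phi_1=\tau q$ and $\phi_{11}=-\phi_{12}=\tau^2q(1-q)$. Hence Assumption 1 and (LS) hold, with $d=1-\tau^2/4$.

Condition (WI) holds if $\tau^2(1/2+1/B)<1$. The slope of $b(\cdot,1)$ at its fixed point is $-\tau^2/(4-\tau^2)$, which is below $-1$ exactly when $\tau>\sqrt2$.

Propositions 4 and 5 therefore meet at one threshold. Fix $\tau$, let $B$ be large, and let the economy be symmetric. If $\tau<\sqrt2$, gender gaps vanish with frictions in every equilibrium. If $\tau>\sqrt2$, some equilibria retain a gap that is bounded away from zero.

## 7. Conclusion

Under (LS) or (WI), making search easy does not make pre-marital investment competitive. A small cost of waiting removes the competitive return to skill at the top, and the distortion reappears at the head of every class below. Whether the same structure arises with exogenous inflows, or with strong complementarities outside (LS) and (WI), remains open.

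## References

Adachi, H. (2003). A search model of two-sided matching under nontransferable utility. *Journal of Economic Theory* 113.

Atakan, A., M. Richter and M. Tsur (2026). Efficient investment, search, and sorting in matching markets. *Theoretical Economics*, forthcoming.

Bhaskar, V. and E. Hopkins (2016). Marriage as a rat race. *Journal of Political Economy* 124.

Burdett, K. and M. Coles (1997). Marriage and class. *Quarterly Journal of Economics* 112.

Burdett, K. and M. Coles (2001). Transplants and implants: The economics of self-improvement. *International Economic Review* 42.

Cole, H., G. Mailath and A. Postlewaite (2001). Efficient non-contractible investments in large economies. *Journal of Economic Theory* 101.

Crawford, V. and J. Sobel (1982). Strategic information transmission. *Econometrica* 50.

Diamond, P. (1971). A model of price adjustment. *Journal of Economic Theory* 3.

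Eeckhout, J. (1999). Bilateral search and vertical heterogeneity. *International Economic Review* 40.

Elliott, M. and E. Talamàs. No holdup in dynamic markets. Working paper.

Felli, L. and K. Roberts (2016). Does competition solve the hold-up problem? *Economica* 83.

Francois, P. (1998). Gender discrimination without gender difference. *Journal of Public Economics* 68.

Hadfield, G. (1999). A coordination model of the sexual division of labor. *Journal of Economic Behavior and Organization* 40.

Kuvalekar, A. (2026). Skill premia and pre-marital investments in marriage markets. arXiv:2605.10060.

Lauermann, S. and G. Nöldeke (2014). Stable marriages and search frictions. *Journal of Economic Theory* 151.

McNamara, J. and E. Collins (1990). The job search problem as an employer–candidate game. *Journal of Applied Probability* 27.

Nöldeke, G. and L. Samuelson (2015). Investment and competitive matching. *Econometrica* 83.

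Onuchic, P. and D. Ray (2023). Signaling and discrimination in collaborative projects. *American Economic Review* 113.

Peters, M. (2007). The pre-marital investment game. *Journal of Economic Theory* 137.

Peters, M. and A. Siow (2002). Competing premarital investments. *Journal of Political Economy* 110.

Smith, L. (2006). The marriage model with search frictions. *Journal of Political Economy* 114.

## A. Appendix: Proofs

Statements are made for men. Each has a mirror image for women.

### A.1 Preliminaries

Let $A_s$ be the set of women's skills that accept $s$ and are accepted by $s$. Let $\mu_s$ be the restriction of $F^w$ to $A_s$, divided by $\delta+F^w(A_s)$. If $\mu_s$ has mass $p$, the expected time to marriage is $(1/p-1)/r$. By (1), for any set $A$ of skills that accept $s$,
$$V(s)=\int\phi(s,t)\,d\mu_s\ \ge\ \frac{\int_A\phi(s,t)\,dF^w}{\delta+F^w(A)}.\tag{2}$$

I use three facts repeatedly.

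**(P1)** If almost every woman who accepts $s$ has skill at most $t$, then $V(s)\le\phi(s,t)/(1+\delta)$.

**(P2)** Whoever accepts $s$ accepts any $s'>s$, so $V(s')\ge\int\phi(s',t)\,d\mu_s$. Thus $V$ is nondecreasing. If $s<S$ is optimal for $\theta$, then $\kappa'(s)\ge\theta\int\phi_1(s,t)\,d\mu_s$.

**(P3)** By single crossing, any skill optimal for a higher ability is at least any skill optimal for a lower one. The payoff $U(\theta):=\max_s\{V(s)-\kappa(s)/\theta\}$ is convex in $-1/\theta$, with subgradient $\kappa(\sigma^m(\theta))$. Hence
$$U(\theta)-U(\theta')=\int_{\theta'}^{\theta}\kappa(\sigma^m(z))\,z^{-2}\,dz.$$

### A.2 Proof of Proposition 1

For later use, I allow skills to be constrained by a floor that is nondecreasing in ability. Optimal skills remain monotone in ability.

Replace the indicator $\mathbf 1\{z\ge0\}$ in (1) by $\min\{1,(1+nz)^+\}$. Given $(W,F^w)$, the modified equation has a unique solution $V$. It is nondecreasing, lies in $[0,\|\phi\|]$, and has a Lipschitz constant $L_n$ independent of $(W,F^w)$. It depends continuously on $(W,F^w)$ in the uniform and weak topologies.

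Given a continuous $V$, monotonicity makes the optimal skill unique for all but countably many abilities. The induced distribution of skills is therefore continuous in $V$. Apply the Schauder–Tychonoff theorem to the compact convex set of profiles $(V,W,F^m,F^w)$ with $L_n$-Lipschitz values in $[0,\|\phi\|]$. This gives an equilibrium of the modified model.

The functions $\sigma_n^g$, $v_n^m:=V_n\circ\sigma^m_n$ and $v^w_n:=W_n\circ\sigma_n^w$ are monotone and bounded. By Helly's theorem, they converge pointwise along a subsequence, to $\sigma^g$ and $v^g$. Define $V$ by
$$\delta V(s)=\int\mathbf 1\{\phi(\sigma^w(z),s)\ge v^w(z)\}\big(\phi(s,\sigma^w(z))-V(s)\big)^+dH^w(z),$$
and $W$ likewise. Fatou's lemma shows that $V$ is upper semicontinuous and gives two inequalities:

- $\limsup V_n(s_n)\le V(s)$ whenever $s_n\to s$.
- $\liminf V_n(s')\ge V(s)$ whenever $s'>s$, since whoever accepts $s$ accepts $s'$ strictly.

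The second also holds for $s'=s=S$, because $S$ is always accepted.

The first inequality gives $v^m(\theta)\le V(\sigma^m(\theta))$. The second, together with optimality and $s'\downarrow s$, gives
$$v^m(\theta)-\kappa(\sigma^m(\theta))/\theta\ge V(s)-\kappa(s)/\theta$$
for every feasible $s$. Hence $v^m=V\circ\sigma^m$ and $\sigma^m$ is optimal. The same holds for women, so (1) is satisfied. ∎

### A.3 Proof of Proposition 2

The proof removes one class at a time. The *submarket* with heads $\theta^m,\theta^w>0$ consists of the agents with abilities strictly below these heads. Call them insiders, and let $\bar s$ and $\bar t$ be the suprema of inside men's and women's skills.

The submarket is *detached* if almost every outside woman rejects $\bar s$ and almost every outside man rejects $\bar t$. In that case only insiders enter (1) for $s\le\bar s$. The whole market is detached. Write $\theta=\theta^m$ and $\sigma=\sigma^m$.

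**Lemma 1 (No competition at the top).** *In a detached submarket, all inside women accept $\bar s$, and $\bar s$ is optimal for $\theta$. It is also the interior maximizer of*
$$f(s):=\int\phi(s,t)\,d\mu_{\bar s}-\kappa(s)/\theta,$$
*and $f''\le-d$.*

*Proof.* By (P2), $V(\bar s)-\kappa(\sigma(z))/z\ge U(z)$ for $z<\theta$. Letting $z\uparrow\theta$ shows that $\bar s$ is optimal for $\theta$.

By (P1), $W(t)\le\phi(t,\bar s)/(1+\delta)$ for all $t\le\bar t$. All inside women therefore accept every skill in a neighborhood of $\bar s$. On that neighborhood, (2) gives
$$f(s)\le V(s)-\kappa(s)/\theta\le U(\theta)=f(\bar s).$$
Assumption 1 gives $f''\le -d$ and, since $\mu_{\bar s}\neq0$, also $f'(0)>0>f'(S)$. ∎

Now fix a detached submarket with both heads at least $\varepsilon$. Below, $c$ and $C$ are positive constants that may change from line to line. They, and the meaning of "small $\delta$", depend only on $\varepsilon$ and the primitives.

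Let $F$ be the measure of inside men's skills, and define
$$\Psi(s):=\int(s'-s)^+\,dF(s').$$
This function is convex, 1-Lipschitz and strictly decreasing on $[0,\bar s]$, with $\Psi(\bar s)=0$.

**Lemma 2.** *(a) There is $a>0$, depending only on $\varepsilon$ and the primitives, such that a mass of at least $c$ of insiders of each gender have skill at least $3a$.*

*(b) Let $\theta_*:=\kappa(a)/\|\phi\|$. Call $s\le\bar s$ relevant if it is optimal for some ability in $[\theta_*,\theta]$. Every skill $s\ge a$ chosen by an insider is relevant. If $s$ is relevant and $s\le s_1\le\bar s$, then*
$$V(s_1)-V(s)\le\frac{\kappa(s_1)-\kappa(s)}{\theta}+C\,[\Psi(s)-\Psi(s_1)].\tag{3}$$

*Proof.* (a) By Lemma 1 and (2), $V(\bar s)\ge c$. Hence $U(\theta)\ge f(0)\ge c$. By (P3), $V(\sigma(z))\ge U(z)\ge c$ on an interval of abilities of length $c$ just below $\theta$. For these abilities, (P2) gives
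$$\kappa'(\sigma(z))\ge z\min(\phi_1/\phi)\,V(\sigma(z))\ge c.$$

(b) Since $U\ge0$, a skill $s\ge a$ can be optimal only for abilities of at least $\theta_*$.

Let $s$ be optimal for $\theta'\in[\theta_*,\theta]$. Choose $\theta''\in[\theta',\theta]$ so that $\sigma\le s_1$ on $(\theta',\theta'')$ and $\sigma>s_1$ on $(\theta'',\theta)$. We have $V(s_1)\le U(\theta'')+\kappa(s_1)/\theta''$ and $V(s)=U(\theta')+\kappa(s)/\theta'$. Subtracting and using (P3),
$$V(s_1)-V(s)\le\frac{\kappa(s_1)-\kappa(s)}{\theta}+\int_{\theta'}^{\theta}\frac{\kappa(\min\{\sigma(z),s_1\})-\kappa(s)}{z^2}\,dz.$$
Both $z$ and the density of $H^m$ are bounded below. The integral is therefore at most $C\int(\min\{s',s_1\}-s)^+dF(s')=C[\Psi(s)-\Psi(s_1)]$. ∎

The next lemma is the key estimate. Its third part says that the men near the top insist on a common standard $y$, up to an error much smaller than $\delta$.

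**Lemma 3.** *Assume (LS) or (WI). For small $\delta$, there are $x\in[2a,\bar s)$ and $y\in[2a,\bar t)$ such that the following statements and their mirror images hold. Write $D(s):=V(s)-\phi(s,y)$ and $\omega:=\bar s-x$.*

1. *$\Psi(x)\le C\delta$.*
2. *$D(s)\ge c(\bar s-s)^2-C(\delta+\Psi(s))$ for relevant $s$.*
3. *$D(s)\ge-C\big(\delta^{6/5}+(x-s)^+\big)$ for relevant $s$.*
4. *If $\omega\le c$, then $D(s_1)\ge0$ for some $s_1\in[x,\,x+C(\omega^{3/2}+\delta^{3/4})]$.*

*Proof.* Given $y$, let $u(s):=\phi(s,y)-\kappa(s)/\theta$, so that $u''\le-d$. Inequality (3) becomes
$$D(s)\ge D(s_1)+u(s_1)-u(s)-C[\Psi(s)-\Psi(s_1)].\tag{4}$$

For $t\le\bar t$ and $s<\bar s$, define
$$I(t,s):=\int\Big(\frac{\phi(t,s')}{\phi(t,s)}-1\Big)^+dF(s'),\qquad \Lambda:=\frac{\phi(\bar t,\bar s)}{\phi_2(\bar t,\bar s)}.$$
This function has three properties.

- (i) If $I(t,s)\le\delta$, then $t$ accepts $s$.
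- (ii) If $I(t,s)\ge\delta$ and all inside men with skill above $s$ accept $t$, then $W(t)\ge\phi(t,s)$.
- (iii) If $\bar t-t\le\eta$ and $\bar s-s\le\eta$, then $I(t,s)=(1+O(\eta))\,\Psi(s)/\Lambda$.

For (i) and (ii), substitute $\phi(t,s)$ for $W(t)$ in the women's version of (1), whose left side increases and right side decreases in $W(t)$. Property (iii) is the mean value theorem.

Finally, convexity of $\Psi$ gives
$$\Psi(s)\le\Psi(x)\,(\bar s-s)/\omega\qquad\text{for }s\in[x,\bar s].\tag{5}$$

**Case A: (WI) holds.**

*Step 1: the top is narrow.* Choose $\theta'$ with $H^m(\theta)-H^m(\theta')=\sqrt\delta$, so that $\theta-\theta'\le C\sqrt\delta$. Let $s_0:=\sigma(\theta')$, and define $t_0$ in the same way. Put $\ell:=\bar s-s_0$. I claim that
$$\ell\le\rho\,(\bar t-t_0)+C\sqrt\delta.\tag{6}$$

By (2), $V(\bar s)\ge\phi(\bar s,t_0)/(1+\sqrt\delta)\ge\phi(\bar s,t_*)$, where $t_*:=t_0-C\sqrt\delta$. Lemma 2(a) ensures that $t_*>0$. Thus $\mu_{\bar s}$ is carried by $[t_*,\bar t]$. Let $h:=\bar t-t_*$.

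Suppose first that $V(s_0)\ge\phi(s_0,t_*)$. Then $\mu_{s_0}$ is also carried by $[t_*,\bar t]$. Its mass is at least $\phi(s_0,t_*)/\phi(s_0,\bar t)\ge1-\|\phi_2/\phi\|h$. Lemma 1 and (P2) give
$$d\ell\le f'(s_0)\le\int\phi_1(s_0,t)\,d(\mu_{\bar s}-\mu_{s_0})+C\sqrt\delta\le\big(\|\phi_{12}\|+\|\phi_1\|\|\phi_2/\phi\|\big)h+C\sqrt\delta.$$

Suppose instead that $V(s_0)<\phi(s_0,t_*)$, so that $\ell>0$. Let $k(s):=\int\phi(s,t)\,d\mu_{\bar s}-\phi(s,t_*)$. Then $k(\bar s)\ge0$ and $k'\le\|\phi^+_{12}\|h$. Since $\theta'$ weakly prefers $s_0$ to $\bar s$,
$$V(s_0)-\kappa(s_0)/\theta\ge f(\bar s)-C\sqrt\delta\,\ell\ge f(s_0)+\tfrac d2\ell^2-C\sqrt\delta\,\ell.$$
Hence $\tfrac d2\ell^2-C\sqrt\delta\,\ell\le-k(s_0)\le\|\phi_{12}^+\|h\ell$.

Either way (6) holds. Combining it with its mirror image and $\rho<1$ shows that $\bar s-s_0$ and $\bar t-t_0$ are at most $C\sqrt\delta$.

*Step 2: the standards.* Define $x<s_1<\bar s$ by
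$$\Psi(x)=(1+\delta^{1/4})\Lambda\delta,\qquad\Psi(s_1)=(1-\delta^{1/4})\Lambda\delta,$$
and define $y$ analogously to $x$. Since $\Psi(s_0-\gamma)\ge\gamma\sqrt\delta$ for $\gamma>0$, these points exist, and $\omega$ and $\bar t-y$ are at most $C\sqrt\delta$. Part 1 holds by definition. By (5), $s_1-x\le2\delta^{1/4}\omega\le C\delta^{3/4}$.

By (iii), $I(t,s_1)\le\delta\le I(t,x)$ for all $t\in[y,\bar t]$. By (i), all these skills accept $s_1$. The mirror image of (ii) then gives $D\ge0$ on $[s_1,\bar s]$, which proves part 4.

In particular, $\mu_{\bar s}$ is carried by $[y,\bar t]$ and has mass $1-O(\sqrt\delta)$. Since $f'(\bar s)=0$, it follows that $|u'(\bar s)|\le C\sqrt\delta$. Hence $u(\bar s)-u(s)\ge\frac d4(\bar s-s)^2-C\delta$. Using (4) with $\bar s$ in place of $s_1$ gives part 2.

For relevant $s\le s_1$, (4) gives
$$D(s)\ge-C\sqrt\delta\,(s_1-s)-C[\Psi(s)-\Psi(s_1)]\ge-C\big(\delta^{5/4}+(x-s)^+\big).$$
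This proves part 3.

**Case B: (LS) holds and (WI) does not.**

*Step 1: the standards.* Define $x$ and $y$ by $W(\bar t)=\phi(\bar t,x)$ and $V(\bar s)=\phi(\bar s,y)$. By (P1), (2) and Lemmas 1 and 2(a), they exist and lie in the stated intervals. All inside men accept $\bar t$, so $I(\bar t,x)=\delta$. Therefore $c\delta\le\Psi(x)\le C\delta$. This proves part 1 and shows that $\delta\le C\omega$.

Under (LS), $\phi_1/\phi$ is nonincreasing in $t$. As $\mu_{\bar s}$ is carried by $[y,\bar t]$,
$$\kappa'(\bar s)/\theta=\int\phi_1(\bar s,t)\,d\mu_{\bar s}\le\frac{\phi_1(\bar s,y)}{\phi(\bar s,y)}V(\bar s)=\phi_1(\bar s,y).$$
Thus $u'\ge0$ on $[0,\bar s]$. Since $D(\bar s)=0$, (4) gives
$$D(s)\ge\tfrac d2(\bar s-s)^2-C\Psi(s)\tag{7}$$
for relevant $s$. This proves part 2.

*Step 2: part 4.* Consider an inside woman with skill $t\ge y-\delta$. The mirror image of (7) gives $W(t)-\phi(t,x)\ge\frac d2(\bar t-t)^2-C\delta$. Also $W(t)\le\phi(t,\bar s)$. Hence
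$$\bar t-t\le C\sqrt\omega.\tag{8}$$

For small $\omega$, property (iii) and $I(\bar t,x)=\delta$ now give a constant $C_1$ such that
$$I(t,s)\le\delta\,(1+C_1\sqrt\omega)\,\Psi(s)/\Psi(x)$$
for all such $t$ and all $s\in[x,\bar s)$. Define $s_1$ by $\Psi(s_1)=(1-C_1\sqrt\omega)\Psi(x)$. By (i), all these women accept $s_1$. By (5), $s_1-x\le C_1\omega^{3/2}$.

Under (LS), $\phi(s,t)/\phi(s,y)$ is nonincreasing in $s$ for $t\ge y$. The mirror image of $I$ equals $\delta$ at $(\bar s,y)$, so it is at least $\delta$ at $(s,y)$ for every $s\le\bar s$. By (ii), $D\ge0$ on $[s_1,\bar s]$.

*Step 3: part 3.* Suppose $\omega<\delta^{2/5}$. Step 2 covers $s\ge s_1$. For relevant $s<s_1$, (4) gives
$$D(s)\ge-C[\Psi(s)-\Psi(s_1)]\ge-C\big(\delta\sqrt\omega+(x-s)^+\big).$$

Suppose instead that $\omega\ge\delta^{2/5}$. By (5), $\Psi(s)\le C\delta(\bar s-s)/\omega+(x-s)^+$. Substituting in (7) and minimizing the quadratic in $\bar s-s$ gives
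$$D(s)\ge-C\big(\delta^2/\omega^2+(x-s)^+\big).$$
In both cases the first error term is at most $\delta^{6/5}$. ∎

Define the *top class* of the submarket as the inside men with skill at least $x-\delta^{7/6}$ and the inside women with skill at least $y-\delta^{7/6}$. This definition does not depend on $\varepsilon$.

**Lemma 4.** *Assume (LS) or (WI), and let $\delta$ be small. The men of the top class have skill at least $x-C\delta^{6/5}$ and mass at least $c$. Up to a null set, the remaining insiders form a detached submarket whose heads are at least $\theta_*$ and whose top skills satisfy $\bar s'\le x-c$ and $\bar t'\le y-c$.*

*Proof. Step 1: a gap of order $\delta$.* Let $e:=\delta^{6/5}$. By Lemma 3(3), there is $C_2$ such that an inside man of skill $s\ge a$ rejects every
$$t<y-C_2\big(e+(x-s)^+\big),\tag{9}$$
and likewise for women.

Consider an inside man with skill $s\in[a,x-C_2e)$. By the mirror image of (9), all inside women with skill at least $y$ reject him. By (P1), $D(s)\le-c\delta$. Lemma 3(3) then forces $x-s\ge c\delta$, because $e=o(\delta)$.

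So no inside man has skill in $(x-c\delta,\,x-C_2e)$, and likewise for women. This interval contains $x-\delta^{7/6}$. By (9), men of the top class reject every skill below $y-C_2(1+C_2)e$. In particular they reject $\bar t'\le y-c\delta$. The remainder is therefore detached. Its heads are at least $\theta_*$, since lower abilities choose skills below $a$.

*Step 2: the gap is of order one.* Let $\Delta_m:=x-\bar s'$ and $\Delta_w:=y-\bar t'$. Both are at least $c\delta$. Let $M$ be the mass of men in the top class, $\theta'$ the male head of the remainder, and $\mu':=\mu_{\bar s'}$. Put $Z:=\phi(\bar s',y)-V(\bar s')$. Since $\mu'$ has mass below one and is carried by $[0,\bar t']$,
$$Z\ge c\Delta_w\qquad\text{and}\qquad Z\ge c\int(y-t)\,d\mu'.$$

By Lemma 1, $\bar s'$ is optimal for $\theta'$ and hence relevant. Also $\Psi(\bar s')\le\Psi(x)+M\Delta_m$. Parts 1 and 2 of Lemma 3 give
$$\Delta_w+\omega^2\le C(\delta+M\Delta_m)\le C\Delta_m.\tag{10}$$

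Suppose that $\Delta_m$ is below a small constant. Then $\omega$ is small, and Lemma 3(4) supplies $s_1$ with $V(s_1)\ge\phi(s_1,y)$. By (10), $\ell:=s_1-\bar s'$ satisfies $0<\ell\le C\Delta_m^{3/4}$.

Ability $\theta'$ weakly prefers $\bar s'$ to $s_1$. Lemma 1, applied to the remainder, gives $\kappa'(\bar s')/\theta'=\int\phi_1(\bar s',t)\,d\mu'$. Expanding to second order,
$$Z+\ell\,\phi_1(\bar s',y)-C\ell^2\ \le\ V(s_1)-V(\bar s')\ \le\ \ell\int\phi_1(\bar s',t)\,d\mu'+C\ell^2.$$
Therefore
$$Z\le\ell\,\|\phi_{12}\|\int(y-t)\,d\mu'+C\ell^2\le C\ell Z+C\ell^2.$$
As $\ell$ is small, $Z\le C\ell^2$, and so $\Delta_w\le C\Delta_m^{3/2}$. The mirror image of (10) gives $\Delta_m\le C\Delta_w$. Together these force $\Delta_m\ge c$.

The same argument gives $\Delta_w\ge c$. The first inequality in (10) then yields $M\ge c$. ∎

To prove Proposition 2, start with the whole market and remove top classes until a head falls below $\varepsilon$. Each class has mass at least $c$, so this takes at most $1/c$ steps.

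Members of a class have positive value by Lemma 3(3), so they marry. They are rejected by higher classes and reject everyone below, which proves endogamy. Size and separation follow from Lemma 4. Bunching follows from Lemma 3(1) and the lower bound $x-C\delta^{6/5}$. ∎

### A.4 Proof of Proposition 3

By Lemma 4 and induction, the $j$th class exists for all sufficiently small $\delta$, with heads bounded away from zero. Pass to a diagonal subsequence along which the heads, the standards $x_j,y_j$ and the top skills $\bar s_j,\bar t_j$ converge for every $j$.

By Lemmas 3 and 4, the limiting heads and standards are positive and strictly decreasing in $j$. Only finitely many classes have both heads above any given $\varepsilon$, so $\min_g\theta_j^g\to0$. Bunching and monotonicity give $\sigma^m(z)\to x_j$ for $z\in(\theta^m_{j+1},\theta^m_j)$.

Fix a class and drop its index. I first show that
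$$\bar s=b(y,\theta)+o(1),\qquad U(\theta)=\pi(y,\theta)+o(1).\tag{11}$$
In Case A, this follows from $|u'(\bar s)|\le C\sqrt\delta$, $\bar t-y\le C\sqrt\delta$ and $\phi(\bar s,y)\le V(\bar s)\le\phi(\bar s,\bar t)$.

In Case B, $U(\theta)=u(\bar s)\ge u(s)$ for $s\le\bar s$. Any $s>\bar s$ is accepted by all women of the class, whose mass is at least $c$. By (2), $V(s)\ge\phi(s,y)-C\delta$, so $u(\bar s)\ge u(s)-C\delta$. Since $u''\le -d$, (11) follows.

Now (11) and (P3) give the payoff formula and (L2).

In Case A, $x=\bar s$ and $y=\bar t$ in the limit, which proves part 2. In Case B, apply (8) to a woman whose skill tends to $y$. With its mirror image, this shows that $x=\bar s$ in the limit if and only if $y=\bar t$. Together with (11), this gives (L1).

For part 1, note that $V(\sigma^m(z))\to\pi(y,\theta)+\kappa(x)/\theta$. In a Nash class this equals $\phi(x,y)$. Partners have skill at most $\bar t=y+o(1)$, so the mass of $\mu_{\sigma^m(z)}$ tends to one.

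In a waiting class the limit value exceeds $\phi(x,y)$. The man then accepts only skills above $y+\gamma$, for some fixed $\gamma>0$. By Lemma 3(1), inside women with such skills have mass at most $C\delta/\gamma$. His expected wait is at least $\gamma/(Cr)$.

For part 3, the heads' limit payoffs are $\pi(y,\theta^m)$ and $\pi(x,\theta^w)$. In a Nash class, both gain strictly from the skills $(x+\gamma,y+\gamma)$ for small $\gamma>0$, because $\phi_2>0$. In a waiting class, both gain strictly from $(b(y,\theta^m),b(x,\theta^w))$. Limit payoffs are continuous in ability, so the gains extend to nearby abilities. ∎

### A.5 Proof of Proposition 4

All classes are Nash classes, and $|\partial b/\partial t|\le\|\phi_{12}\|/d\le\rho<1$. The first class has equal heads, so $|x_1-y_1|\le\rho|x_1-y_1|$ and $x_1=y_1$.

Suppose class $j$ is symmetric, with common skill $s$. Write $(\theta^m,\theta^w,x,y)$ for class $j+1$, and let $\Gamma(t,z):=\pi(t,z)+\kappa(s)/z$. Condition (L2) says that $\Gamma(y,\theta^m)=\Gamma(x,\theta^w)$. The function $\Gamma$ is strictly increasing in $t$. It is decreasing in $z$ wherever $b(t,z)<s$.

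Suppose $x>y$. If $\theta^m\ge\theta^w$, then $b(y,z)\le x<s$ on $[\theta^w,\theta^m]$. This gives $\Gamma(y,\theta^m)\le\Gamma(y,\theta^w)<\Gamma(x,\theta^w)$, a contradiction. If $\theta^m<\theta^w$, then
$$x-y=b(y,\theta^m)-b(x,\theta^w)<b(y,\theta^m)-b(x,\theta^m)\le\rho(x-y),$$
again a contradiction. The case $x<y$ is the mirror image. Hence $x=y$, and strict monotonicity of $b$ in ability gives $\theta^m=\theta^w$.

Both sequences of heads tend to zero, so the ladder covers almost everyone. Ability $z$ in class $j$ earns $\phi(x_j,x_j)-\kappa(x_j)/z$. This equals the competitive payoff only if the interior skill $x_j$ satisfies the competitive first-order condition. That happens for at most one $z$ per class. ∎

### A.6 Proof of Proposition 5

Write $b(t)=b(t,1)$. For $\hat s$ slightly above the fixed point, $b(\hat s)<\hat s<b(b(\hat s))$. Choose $\hat t\in(b(\hat s),\hat s)$ with $b(\hat t)>\hat s$. Then there is $p_0\in(0,1)$ such that
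$$\kappa'(s)<p_0^2\,\phi_1(s,\hat t)\qquad\text{for all }s\le\hat s.\tag{12}$$

Require men of ability at least $p_0$ to choose $s\ge\hat s$. By Section A.2, the constrained economy has an equilibrium. I show that the constraint does not bind.

Women are unconstrained, so the proof of Lemma 1 applies to their top skill $\bar t$. All men accept $\bar t$, and a fixed positive mass of men have skill at least $\hat s$. By (2), a woman of skill $\bar t$ accepts only skills of at least $\hat s-C\delta$. Her first-order condition and submodularity give $\kappa'(\bar t)\le\phi_1(\bar t,\hat s-C\delta)$. Thus $\bar t\le b(\hat s-C\delta)\le\hat t$ for small $\delta$.

Take a man of ability $\theta\ge p_0$. As $V$ is upper semicontinuous, he has an unconstrained optimum $s$. Let $p$ be the mass of $\mu_s$. Every woman accepts $S$, so
$$p\,(B+\|\phi^0\|)\ge V(s)\ge\frac B{1+\delta}-\frac{\kappa(S)}{p_0}.$$
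Hence $p\ge p_0$ for large $B$ and small $\delta$.

If $s\le\hat s$, then (P2) and submodularity give $\kappa'(s)\ge p_0^2\phi_1(s,\hat t)$, contrary to (12). All his unconstrained optima therefore exceed $\hat s$. The constrained equilibrium is thus an equilibrium of the original economy. ∎

### A.7 Proof of Proposition 6

Here $d=1$ and $\rho=\alpha\beta/B<1$, so all classes are Nash classes. We have $b(t,\theta)=\alpha\theta$ and $\pi(t,\theta)=B+\beta t+\alpha^2\theta/2$. Thus $x_j=\alpha\theta_j^m$ and $y_j=\alpha\theta^w_j$.

Let $(x,y)$ and $(x',y')$ be the skills of consecutive classes, and put $\gamma:=2\beta/\alpha$. Condition (L2) reads
$$(x-x')^2=\gamma x'(y-y'),\qquad (y-y')^2=\gamma y'(x-x').$$
Both differences are positive. With $R:=(x'/y')^{1/3}$, these equations are therefore equivalent to
$$x=x'(1+\gamma/R),\qquad y=y'(1+\gamma R).$$
Hence $x/y=R^2(R+\gamma)/(1+\gamma R)$. This expression increases strictly from $0$ to $\infty$ in $R$ and equals $1$ at $R=1$. Each class thus determines the next uniquely, and Proposition 3 gives convergence of all equilibria.

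If $x=y$, then $R=1$ and $x'=x/(1+\gamma)$, which proves part 1.

If $x>y$, then $R>1$ and
$$\frac{x'}{y'}=\frac xy\cdot\frac{1+\gamma R}{1+\gamma/R}.$$
The last factor exceeds one, so $R$ rises from class to class. The factor therefore rises as well, which proves part 2. ∎
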